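# A Sharp Accuracy Guarantee for Linear Response Variational Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference is fast, but it misreports posterior covariances. Linear response variational Bayes (**LRVB**) corrects them by differentiating the solution of a perturbed variational problem. The correction is exact for Gaussian posteriors. Its accuracy for non-Gaussian posteriors in high dimension has remained an open problem.

We determine the worst-case error of LRVB for stable models with pairwise interactions. These include well-conditioned Bayesian linear regression with any log-concave product prior, and high-temperature Boltzmann machines. If the coupling matrix has largest row norm $\rho$ and Frobenius norm $\varepsilon$, the covariance error in operator norm is $\Theta(\min\{1,\rho^2(1+\varepsilon)\})$. In dimension $d$, LRVB is therefore uniformly consistent if and only if $\rho=o(d^{-1/6})$. The worst-case error of the mean is $\Theta(\rho\varepsilon)$, so the corrected covariance can be accurate even when the mean is far off.

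For general smooth, strongly log-concave posteriors, we prove a dimension-free guarantee for a symmetric finite-difference estimator that needs two mean-field fits and no Hessian.

## 1 Introduction

Bayesian inference is valued because it reports uncertainty along with its estimates. Mean-field variational inference (MFVI) makes it affordable by fitting a product distribution to the posterior. A product distribution cannot represent correlations, so the variances it reports can be badly wrong.

There are three common remedies:

- **Sampling:** Markov chain Monte Carlo is asymptotically exact, but gives up the speed of optimization.
- **Richer approximations:** Full-covariance families and TAP free energies model the dependence directly, but require a different fitting procedure.
- **Linear response:** One keeps MFVI, perturbs its objective by the statistic of interest, and reads the covariance from the movement of the solution (Kappen and Rodríguez, 1998; Opper and Winther, 2003; Giordano et al., 2015).

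This paper concerns **linear response**. Its usual justification is that MFVI estimates means well, so the derivatives of those means should also be good. Giordano et al. (2018) adopt this as an unquantified hypothesis and test it against sampling. Even if the means are close, their derivatives need not be. This leaves the question: *how accurate is linear response for a high-dimensional posterior that is not Gaussian, and when does it fail?*

Our starting point is the work of Chayti and Jaggi (2024) on meta-learning. They add a small multiple of the outer loss to the inner problem and take finite differences of approximate solutions. We view MFVI as an approximate solver for the perturbed problem of exact inference, and we control its error uniformly along the perturbation.

**Contributions:**

1. **Accuracy of Linear Response:** For pairwise models, the LRVB covariance has error $O(\rho^2(1+\varepsilon))$, uniformly over the external field (Theorem 1). The marginals may be discrete, skewed or nonsmooth.
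2. **Matching Lower Bound:** This rate is attained for every non-Gaussian site law that is strongly log-concave or bounded (Theorem 2).
3. **Means and Credible Intervals:** The MFVI mean has worst-case error $\Theta(\rho\varepsilon)$. When $\rho\varepsilon\to0$, LRVB intervals for delocalized contrasts have asymptotically correct posterior mass (Corollary 2).
4. **Guarantees Beyond Pairwise Models:** For smooth, strongly log-concave posteriors, we bound the error of a symmetric difference by a quantity that vanishes for Gaussians and for product measures (Theorem 3).

## 2 Related Work

**Linear Response.** The method comes from statistical physics. Tanaka (1998) analyzed it through the weak-coupling expansion of Plefka (1982). That expansion suggests our $\rho^2$ term, but gives no remainder bound that is uniform in the dimension. Giordano et al. (2015, 2018, 2024) developed LRVB for Bayesian models and proved exactness for Gaussian targets. Sheng et al. (2025) proved stability and differentiability of the MFVI solution for log-concave targets. To our knowledge, no earlier work gives a sharp error rate for the LRVB covariance matrix of non-Gaussian high-dimensional posteriors.

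**Accuracy of Mean-Field Approximations.** Basak and Mukherjee (2017) and Mukherjee and Sen (2022) show that the log-partition function is correct to leading order under conditions of the form $\varepsilon^2=o(d)$. For strongly log-concave targets, Lacker et al. (2024) bound the KL divergence by $O(\varepsilon^2)$, which implies a mean error of $O(\varepsilon)$.

The closest work is that of Lee, Deb and Mukherjee (2025). They prove posterior central limit theorems along approximate eigenvectors of the coupling matrix, under conditions that include $\rho=o(d^{-1/4})$. Their limiting variance differs from the mean-field one. We control the covariance in all directions, under the weaker condition $\rho=o(d^{-1/6})$, and show that this condition is necessary.

**Other Corrections.** Katsevich and Rigollet (2024) bound the moment errors of full-covariance Gaussian variational inference for nearly Gaussian posteriors. Celentano et al. (2023) analyze the TAP free energy for random designs. Castillo et al. (2024) modify the variational family to infer a low-dimensional parameter. All three change the fitted approximation.

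**Perturbation and Proof Techniques.** Finite differences of approximate marginals appear in Domke (2010). Our balance between solver error and truncation error follows Chayti and Jaggi (2024). The proofs also borrow conditional centering from Chatterjee (2007), a Gaussian decomposition from Bauerschmidt and Bodineau (2019), and Langevin derivative bounds in the manner of Mackey and Gorham (2016).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal set to zero.

### 3.1 Vanilla MFVI

Let $\pi$ be a probability measure on $\mathbb R^d$ with mean $\bar x$ and covariance $\Sigma$. MFVI computes
$$q=\arg\min_{q'\text{ product}}\mathrm{KL}(q'\,\|\,\pi),\qquad m=\mathbb E_q[x].$$
The covariance of $q$ is diagonal, whatever $\Sigma$ is.

### 3.2 Pairwise Models

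Our main results concern
$$\pi_t(dx)\propto\exp\Big(\tfrac12x^\top Jx+t^\top x\Big)\prod_{i=1}^d\mu_i(dx_i).\tag{1}$$
Here $J$ is symmetric with zero diagonal, $t\in\mathbb R^d$ is the external field, and the *site laws* $\mu_i$ are probability measures on $\mathbb R$.

Boltzmann machines have this form with $\mu_i$ uniform on $\{\pm1\}$. So does the posterior of the regression $y\sim N(Xx,\sigma^2I)$ with independent priors $p_i$. If the columns of $X$ are scaled to have norm $\sigma$, then
$$J=I-X^\top X/\sigma^2,\qquad t=X^\top y/\sigma^2,\qquad \mu_i(dx)\propto e^{-x^2/2}p_i(dx).$$

We measure the interactions by
$$\rho_i^2=\sum_jJ_{ij}^2,\qquad \rho=\max_i\rho_i,\qquad \varepsilon=\|J\|_F,$$
so that $\rho\le\varepsilon\le\rho\sqrt d$. Many weak couplings can make $\rho$ small while $\|J\|$ stays of order one. In that regime the MFVI covariance can be wrong by a constant factor.

Finally, let $\Lambda_i(h)=\log\int e^{hx}\mu_i(dx)$. Then $M_i=\Lambda_i'$ and $S_i=\Lambda_i''$ are the mean and variance of $\mu_i$ tilted by $e^{hx}$.

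## 4 First-Order Linear Response

Fix a unit vector $u$. We perturb the inference problem by the statistic $u^\top x$:
$$\min_{q'}\ \mathrm{KL}(q'\,\|\,\pi_t)-\nu\,\mathbb E_{q'}[u^\top x].\tag{2}$$
Over all probability measures, the solution is $\pi_{t+\nu u}$, with mean $\bar x(t+\nu u)$. Over product measures, it is the MFVI fit of $\pi_{t+\nu u}$, with mean $m(t+\nu u)$. The following identities are classical. The assumptions are stated in Section 5.1.

> **Proposition 1.** Under Assumptions 1 and 2, the MFVI fit is unique, and $m=m(t)$ is the only solution of
> $$m_i=M_i(\eta_i),\qquad \eta=t+Jm.\tag{3}$$
> With $D=\operatorname{diag}(S_i(\eta_i))$ and $\Sigma_{\rm LR}=(D^{-1}-J)^{-1}$,
> $$\frac{d}{d\nu}\bar x(t+\nu u)\Big|_{\nu=0}=\Sigma u,\qquad \frac{d}{d\nu}m(t+\nu u)\Big|_{\nu=0}=\Sigma_{\rm LR}u.$$

**Sketch of the proof.** The MFVI objective is strongly convex in the vector of means, and (3) is its optimality condition. Differentiating (3) gives $\Sigma_{\rm LR}$. Full proofs of all statements are in Appendix A.

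MFVI reports the covariance $D$, and LRVB reports $\Sigma_{\rm LR}$. Suppose a solver returns $\tilde m_\nu$ with $\|\tilde m_\nu-m(t+\nu u)\|\le\delta$. For $\nu>0$, the **forward** and **symmetric** estimators of $\Sigma u$ are
$$g^{\rm For}=\frac{\tilde m_\nu-\tilde m_0}{\nu},\qquad g^{\rm Sym}=\frac{\tilde m_\nu-\tilde m_{-\nu}}{2\nu}.$$

> **Algorithm 1: First-order LRVB**
>
> **Require:** direction $u$, perturbation $\nu$, precision $\delta$.
> 1. Solve (2) over product measures at $\nu$ and at $-\nu$, to precision $\delta$.
> 2. Return $g^{\rm Sym}$ as the estimate of $\Sigma u$, and $u^\top g^{\rm Sym}$ as the estimate of $\operatorname{Var}(u^\top x)$.

## 5 Theoretical Analysis

We first state the assumptions and two structural results. We then give matching upper and lower bounds for pairwise models, and finally treat general log-concave posteriors.

### 5.1 Assumptions

> **Assumption 1 (Site regularity).** Each $\Lambda_i$ is finite on $\mathbb R$, with $0<\Lambda_i''\le1$, $|\Lambda_i'''|\le L$ and $|\Lambda_i''''|\le L^2$.

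> **Assumption 2 (Stability).** $J\preceq(1-\gamma)I$ for some $\gamma\in(0,1]$, and $\|J\|\le b$.

> **Assumption 3 (Variance bound).** For every $t$ and every $F\in C^2(\mathbb R^d)$ with bounded second derivatives,
> $$\operatorname{Var}_{\pi_t}F\le K\sum_i\Big(\mathbb E_{\pi_t}(\partial_iF)^2+\|\partial_i^2F\|_\infty^2\Big).$$

**Discussion of Assumptions.** The constant $1$ in Assumption 1 fixes the scale of each coordinate. The constant $L$ measures non-Gaussianity, and $L=0$ for Gaussian sites. Assumption 2 makes MFVI strongly convex in the means. Assumption 3 is a Poincaré inequality, weakened to allow discrete variables. All three can be checked from the model.

> **Proposition 2 (Sufficient conditions).**
>
> (a) Suppose that Assumption 2 holds and that each $\mu_i$ has density $e^{-x^2/2-v_i(x)}$ with $v_i:\mathbb R\to(-\infty,\infty]$ convex. Then Assumptions 1 and 3 hold with $L=2$ and $K=1/\gamma$.
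>
> (b) Suppose that $\omega=\lambda_{\max}(J)-\lambda_{\min}(J)<1$, and that the laws $\mu_i$ and $\tilde\mu_i\propto e^{\lambda_{\min}(J)x^2/2}\mu_i$ satisfy Assumption 1. Then Assumptions 2 and 3 hold with $\gamma=1-\omega$, $b=1$ and $K=(6+L^2)/(1-\omega)$. The condition on the laws holds with $L=2$ whenever they are nondegenerate and supported in $[-1,1]$.

Case (a) covers regression with any log-concave product prior, provided that the eigenvalues of $X^\top X/\sigma^2$ are bounded away from zero and infinity.

In Sections 5.2 and 5.3, Assumptions 1–3 are in force. The letter $C$ denotes a constant that depends only on $\gamma$, $b$, $K$ and an upper bound on $L$. It never depends on $d$ or $t$.

### 5.2 Properties of the Posterior Mean and Covariance

> **Proposition 3 (Error of the mean).** $\|\bar x-m\|\le CL\rho\varepsilon$.

> **Proposition 4 (Resolvent form of the covariance).** Let $\bar D$ be the diagonal matrix with entries $\bar D_i=\mathbb E_{\pi_t}\operatorname{Var}(x_i\mid x_{-i})$. Then
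> $$\big\|\Sigma-(\bar D^{-1}-J)^{-1}\big\|\le CL^2\rho^2.$$

**Discussion.** Up to a dimension-free error, the true covariance has the same form as $\Sigma_{\rm LR}$. It remains to compare the diagonal matrices $\bar D$ and $D$. Site $i$ feels the error of the mean only through the $i$th row of $J$, and this gains a factor of $\rho$ over Proposition 3.

### 5.3 Accuracy Results

> **Theorem 1 (Upper bound).** For every $t$,
> $$\|\Sigma-\Sigma_{\rm LR}\|\le CL^2\rho^2(1+\varepsilon),\qquad d^{-1/2}\|\Sigma-\Sigma_{\rm LR}\|_F\le CL^2\rho^2.$$
> If also $\sum_j|J_{ij}|\le1-\gamma$ for all $i$, the factor $1+\varepsilon$ can be dropped.

The error is also at most $K+1/\gamma$, because $\|\Sigma\|\le K$ and $\|\Sigma_{\rm LR}\|\le1/\gamma$.

> **Theorem 2 (Lower bound).** Let $\mu$ be a non-Gaussian law that either has the form in Proposition 2(a), or is nondegenerate and supported in $[-1,1]$. There are $c>0$ and $\rho_0\in(0,1/4]$, depending only on $\mu$, with the following property. For all $0<\rho\le\rho_0$ and $\varepsilon\ge2\rho$, each of the inequalities
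> $$\|\Sigma-\Sigma_{\rm LR}\|\ge c\min\{1,\rho^2(1+\varepsilon)\},\qquad \|\bar x-m\|\ge c\rho\varepsilon$$
> holds for some model (1) with all $\mu_i=\mu$, $\|J\|\le\rho$, $\|J\|_F\le\varepsilon$ and $d\le3\varepsilon^2/\rho^2$.

These models have row norms at most $\rho$. By Proposition 2, they satisfy Assumptions 1–3 with absolute constants. For a prescribed dimension $d\ge12$, take $\varepsilon=\rho\sqrt{d/3}$ and pad with uncoupled coordinates. Together with the upper bounds, this gives Table 1.

**Table 1.** Worst-case errors for a fixed non-Gaussian site law as in Theorem 2.

| Quantity | Given $\rho,\varepsilon$ | Given $\rho,d$ | Vanishes if and only if |
|---|---|---|---|
| MFVI mean | $\Theta(\rho\varepsilon)$ | $\Theta(\rho^2\sqrt d)$ | $\rho=o(d^{-1/4})$ |
| LRVB covariance | $\Theta(\min\{1,\rho^2(1+\varepsilon)\})$ | $\Theta(\min\{1,\rho^2+\rho^3\sqrt d\})$ | $\rho=o(d^{-1/6})$ |

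**Comparison of the Thresholds.** Accurate means are not necessary for accurate covariances. When $d^{-1/4}\ll\rho\ll d^{-1/6}$, the error of the mean can diverge while LRVB stays consistent. In the other direction, the usual mean-field condition $\varepsilon^2=o(d)$ is not sufficient. When $d^{-1/6}\ll\rho\ll1$, that condition holds and LRVB can have an error of order one.

> **Corollary 1 (Total error of the estimators).** With $\mathcal E=CL^2\rho^2(1+\varepsilon)$,
> $$\|g^{\rm For}-\Sigma u\|\le\mathcal E+CL\nu+\frac{2\delta}{\nu},\qquad \|g^{\rm Sym}-\Sigma u\|\le\mathcal E+CL^2\nu^2+\frac{\delta}{\nu}.$$

The choices $\nu=\delta^{1/2}$ and $\nu=\delta^{1/3}$ give errors $\mathcal E+O(\delta^{1/2})$ and $\mathcal E+O(\delta^{2/3})$, respectively.

> **Corollary 2 (Credible intervals).** Consider a sequence of models with fixed $\gamma,b,K,L$ and with $\rho\varepsilon\to0$. Let $u$ be unit vectors with $\|u\|_\infty\to0$, such that $s_u^2=u^\top\Sigma_{\rm LR}u$ is bounded away from zero. Then, under the posterior, $u^\top(x-m)/s_u$ converges in distribution to $N(0,1)$.

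### 5.4 General Log-Concave Posteriors

Now let $\pi_t\propto e^{-V(x)+t^\top x}$, with interactions of any order. Write $\nabla^3V[w]$ for the derivative of $\nabla^2V$ in direction $w$.

> **Assumption 4 (Smooth log-concavity).** $V\in C^3$ has a bounded Hessian with $\nabla^2V\succeq I$. At every point, $\operatorname{off}(\nabla^2V)$ has row norms at most $\rho$ and Frobenius norm at most $\varepsilon$. At every point and for every unit vector $w$,
> $$\|\nabla^3V[w]\|_F\le L_V,\qquad \|\operatorname{off}(\nabla^3V[w])\|_F\le\tau.$$

> **Theorem 3.** Under Assumption 4 alone, for every $t$,
> $$\|\bar x(t)-m(t)\|\le\zeta:=\frac\varepsilon2\min\{L_V,\ \tau+\rho L_V\}.$$
> Moreover, Algorithm 1 satisfies
> $$\|g^{\rm Sym}-\Sigma u\|\le\frac{\zeta+\delta}{\nu}+\frac43\nu^2.$$
> If $\zeta+\delta>0$, the choice $\nu=(\zeta+\delta)^{1/3}$ gives error at most $3(\zeta+\delta)^{2/3}$.

Here the variational bias $\zeta$ acts as additional solver error. Only the exact path $\nu\mapsto\bar x(t+\nu u)$ needs to be smooth, and strong log-concavity guarantees that it is.

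## 6 Examples

The following examples are analytic consequences of the theorems.

**Correlated Regression.** Suppose every off-diagonal entry of $X^\top X/\sigma^2$ equals $\theta/d$, where $\theta>0$ is fixed and $d\ge2\theta$. Then $\rho^2\le\theta^2/d$ and $\varepsilon\le\theta$. LRVB has error $O(1/d)$ for every log-concave product prior and every response $y$. For instance, with a common symmetric prior and $t=0$, we have $D=sI$ for some $s>0$. The posterior variance of $d^{-1/2}\sum_ix_i$ is then $s/(1+\theta s)+O(1/d)$, whereas MFVI reports $s$.

**Boltzmann Machines.** Take a $k$-regular graph with edge weights $\pm\beta/k$, where $0<\beta<1/2$ is fixed. The last claim of Theorem 1 gives error $O(1/k)$, for any number of vertices and any field. With positive weights and $t=0$, MFVI reports variance $1$ for $d^{-1/2}\sum_ix_i$. The true variance is $1/(1-\beta)+O(1/k)$.

**Nonlinear Interaction.** Let $V(x)=\sum_iv_i(x_i)+d\,f(d^{-1}\sum_ix_i)$, where $v_i''\ge1$, $f$ is convex, and all these functions are $C^3$ with uniformly bounded second and third derivatives. Then $\varepsilon,L_V=O(1)$ and $\rho,\tau=O(d^{-1/2})$. With $\delta\le d^{-1/2}$, Theorem 3 gives error $O(d^{-1/3})$.

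## 7 General Discussion

**Practical Use.** In regression with a log-concave prior, every parameter in Theorem 1 can be bounded from the design matrix. In particular, $\rho_i^2$ is the sum of squared uncentered correlations between predictor $i$ and the others. The regime in which LRVB is reliable can therefore be recognized without sampling.

**Limitations.** The sharp rate concerns scalar sites, pairwise interactions and linear statistics. We do not claim that the exponent $2/3$ in Theorem 3, or the dependence on $L,\gamma,b,K$, is optimal. The assumptions exclude posteriors with several competing mean-field solutions. The lower bound is a worst case, and particular designs can behave better.

## 8 Conclusion

For stable pairwise models, the worst-case error of linear response is $\Theta(\min\{1,\rho^2(1+\varepsilon)\})$. This gives the consistency threshold $\rho=o(d^{-1/6})$, which is less restrictive than the threshold for accurate means. For general smooth, strongly log-concave posteriors, two perturbed mean-field fits estimate a covariance–vector product with an explicit dimension-free error.

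## References

- A. Basak and S. Mukherjee (2017). Universality of the mean-field for the Potts model. *Probab. Theory Related Fields*.
- R. Bauerschmidt and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*
- H. Brascamp and E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- I. Castillo, A. L'Huillier, K. Ray and L. Travis (2024). A variational Bayes approach to inference for low-dimensional parameters in high-dimensional linear regression. arXiv:2406.12659.
- M. Celentano, Z. Fan, L. Lin and S. Mei (2023). Mean-field variational inference with the TAP free energy. Preprint.
- S. Chatterjee (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields*.
- E. M. Chayti and M. Jaggi (2024). A new first-order meta-learning algorithm with convergence guarantees. arXiv:2409.03682.
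- J. Domke (2010). Implicit differentiation by perturbation. *NeurIPS*.
- R. Giordano, T. Broderick and M. Jordan (2015). Linear response methods for accurate covariance estimates from mean field variational Bayes. *NeurIPS*.
- R. Giordano, T. Broderick and M. Jordan (2018). Covariances, robustness, and variational Bayes. *JMLR*.
- R. Giordano, M. Ingram and T. Broderick (2024). Black box variational inference with a deterministic objective. *JMLR*.
- H. Kappen and F. Rodríguez (1998). Efficient learning in Boltzmann machines using linear response theory. *Neural Computation*.
- A. Katsevich and P. Rigollet (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*
- D. Lacker, S. Mukherjee and L. C. Yeung (2024). Mean field approximations via log-concavity. *IMRN*.
- S. Lee, N. Deb and S. Mukherjee (2025). CLT in high-dimensional Bayesian linear regression with low SNR. Preprint.
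- L. Mackey and J. Gorham (2016). Multivariate Stein factors for a class of strongly log-concave distributions. *Electron. Commun. Probab.*
- S. Mukherjee and S. Sen (2022). Variational inference in high-dimensional linear regression. *JMLR*.
- M. Opper and O. Winther (2003). Variational linear response. *NeurIPS*.
- T. Plefka (1982). Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A*.
- S. Sheng, B. Wu, A. González-Sanz and M. Nutz (2025). Stability of mean-field variational inference. Preprint.
- T. Tanaka (1998). Mean-field theory of Boltzmann machine learning. *Phys. Rev. E*.

## Appendix A: Missing Proofs

### A.1 Tools and Notation

We use two published results.

- **Poincaré inequality** (Brascamp and Lieb, 1976). If a law has density $e^{-U}$ with $U-\alpha\|x\|^2/2$ convex and $\alpha>0$, then $\operatorname{Var}F\le\alpha^{-1}\mathbb E\|\nabla F\|^2$.
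- **Log-concave mean-field solution** (Lacker et al., 2024, Theorem 1.1). If $V\in C^2$ has a bounded Hessian with $\nabla^2V\succeq I$, the MFVI fit of $e^{-V}$ exists and is unique. Its factors are $q_i\propto e^{-V_i}$, where $V_i(s)=\mathbb E_q[V(x)\mid x_i=s]$.

For a diagonal matrix $A$ with entries in $(0,1]$, Assumption 2 gives $A^{-1}-J\succeq\gamma I$. Define
$$R(A)=(A^{-1}-J)^{-1},\qquad G(A)=A^{-1}R(A)=I+JR(A)=(I-JA)^{-1}.$$
Then $\|R(A)\|\le1/\gamma$ and $\|G(A)\|\le\Gamma:=1+b/\gamma$. The resolvent identity gives
$$R(A)-R(A')=G(A)^\top(A-A')\,G(A').\tag{4}$$

In the pairwise model, let $h=t+Jx$ and $\bar h=t+J\bar x$. The field $h_i$ does not depend on $x_i$. Given $x_{-i}$, the law of $x_i$ is $\mu_i$ tilted by $h_i$. Write $\mathbb E_i$ for this conditional expectation and put $\xi_i=x_i-M_i(h_i)$. Then
$$\mathbb E_i\xi_i=0,\quad \mathbb E_i\xi_i^2=S_i(h_i),\quad \mathbb E_i\xi_i^3=\Lambda_i'''(h_i),\quad \mathbb E_i\xi_i^4\le3+L^2.\tag{5}$$
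In particular, $\bar D_i=\mathbb ES_i(h_i)\in(0,1]$. Assumption 3 and the Lipschitz bound on $S_i$ give
$$\operatorname{Var}h_i\le K\rho_i^2,\qquad \operatorname{Var}S_i(h_i)\le KL^2\rho_i^2.\tag{6}$$

### A.2 Proof of Proposition 1

Since $\Lambda_i''\le1$, we have $\int e^{\lambda x^2/2}d\mu_i<\infty$ for all $\lambda<1$. By Assumption 2, every $\pi_t$ is therefore well defined and has sub-Gaussian tails. Differentiating under the integral gives the identity for $\bar x$.

Let $q'$ be a product measure with finite divergence from $\pi_t$ and with mean $a$. Because $J$ has zero diagonal,
$$\mathrm{KL}(q'\|\pi_t)=\sum_i\mathrm{KL}(q_i'\|\mu_i)-\tfrac12a^\top Ja-t^\top a+\text{const}.$$
We have $\mathrm{KL}(q_i'\|\mu_i)\ge\Lambda_i^*(a_i)$, where $\Lambda_i^*$ is the convex conjugate. When $a_i=M_i(\eta_i)$, equality holds exactly for the tilt of $\mu_i$ by $\eta_i$.

Each $\Lambda_i^*$ is closed and $1$-strongly convex. Hence $\sum_i\Lambda_i^*(a_i)-\frac12a^\top Ja-t^\top a$ is $\gamma$-strongly convex and has a unique minimizer $m$. The minimizer is characterized by $(t+Jm)_i\in\partial\Lambda_i^*(m_i)$, which is equivalent to (3).

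Since $I-DJ$ is invertible, the implicit function theorem shows that $m$ is smooth in $t$. Differentiating (3) along $u$ gives $\dot m=D(u+J\dot m)$, so $\dot m=R(D)u$. ∎

### A.3 Proof of Proposition 2

**Site laws.** Let $\xi$ be a centered variable drawn from any tilt of $\mu_i$. In case (a), the Poincaré inequality gives $\mathbb E\xi^2\le1$ and $\operatorname{Var}(\xi^2)\le4$. The same bounds hold for laws on $[-1,1]$, where $|\xi|\le2$. The third cumulant is $\operatorname{Cov}(\xi,\xi^2)\in[-2,2]$. The fourth is $\operatorname{Var}(\xi^2)-2(\mathbb E\xi^2)^2\in[-2,4]$. Thus $L=2$ works.

**Case (a).** The measure $\pi_t$ is $\gamma$-strongly log-concave, so the Poincaré inequality gives $K=1/\gamma$.

**Case (b).** Since $J$ has trace zero, $\|J\|\le\omega$, which gives Assumption 2. Put $P=J-\lambda_{\min}(J)I$, so that $0\preceq P\preceq\omega I$. Then $\pi_t$ is the $x$-marginal of the law proportional to
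$$\exp\big(-\tfrac12\|z\|^2+z^\top P^{1/2}x+t^\top x\big)\,dz\prod_i\tilde\mu_i(dx_i).$$
Given $z$, the coordinates of $x$ are independent with variances at most $1$. The $z$-marginal is therefore $(1-\omega)$-strongly log-concave. Also,
$$\|\nabla_z\mathbb E[F\mid z]\|^2=\|P^{1/2}\operatorname{Cov}(x,F\mid z)\|^2\le\omega\operatorname{Var}(F\mid z).$$
The Poincaré inequality in $z$ and the law of total variance give
$$\operatorname{Var}F\le(1-\omega)^{-1}\,\mathbb E\operatorname{Var}(F\mid z).$$

By the Efron–Stein inequality, $\mathbb E\operatorname{Var}(F\mid z)\le\sum_i\mathbb E\operatorname{Var}(F\mid z,x_{-i})$. Fix $i$, let $\beta_i=\|\partial_i^2F\|_\infty$, and let $x^\circ$ be $x$ with $x_i$ replaced by $\mathbb E[x_i\mid z]$. Taylor's theorem and the bound $3+L^2$ on the fourth central moment give
$$\operatorname{Var}(F\mid z,x_{-i})\le2\,\partial_iF(x^\circ)^2+\tfrac12(3+L^2)\beta_i^2,$$
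$$\partial_iF(x^\circ)^2\le2\,\mathbb E[(\partial_iF)^2\mid z,x_{-i}]+2\beta_i^2.$$
Combining these bounds yields the stated $K$. ∎

### A.4 Proof of Proposition 3

Let $\Delta=\bar x-m$ and $r_i=\mathbb EM_i(h_i)-M_i(\bar h_i)$. Expand $M_i$ at $\bar h_i$. The linear term has mean zero, so (6) gives
$$|r_i|\le\tfrac12KL\rho_i^2.\tag{7}$$
We have $\bar x_i=\mathbb EM_i(h_i)$, $m_i=M_i(\eta_i)$ and $\bar h-\eta=J\Delta$. By the mean value theorem, there is a diagonal matrix $\tilde D$ with entries in $(0,1]$ such that
$$\Delta=\tilde DJ\Delta+r.\tag{8}$$
Hence $\Delta=G(\tilde D)^\top r$. Since $\sum_i\rho_i^4\le\rho^2\varepsilon^2$, we obtain $\|\Delta\|\le\frac12\Gamma KL\rho\varepsilon$. ∎

### A.5 Proof of Proposition 4

Fix a unit vector $u$. Set $w=G(\bar D)u$, so that $u=w-J\bar Dw$ and $\|w\|\le\Gamma$. Let
$$Q=u^\top R(\bar D)u=u^\top\bar Dw,\qquad Z=\sum_kw_k\xi_k,\qquad F=\sum_kw_k\big(M_k(h_k)-\bar D_kh_k\big).$$
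Then $Z+F=w^\top x-w^\top\bar D(t+Jx)$, which equals $u^\top x$ up to a constant. Therefore
$$u^\top\Sigma u=2\operatorname{Cov}(u^\top x,Z)-\operatorname{Var}Z+\operatorname{Var}F.\tag{9}$$
Define the random vector $a$ by $a_k=w_kS_k(h_k)$. By (6),
$$\mathbb Ea=\bar Dw,\qquad \mathbb E\|a-\mathbb Ea\|^2\le K\Gamma^2L^2\rho^2.\tag{10}$$

**First term.** Conditioning on $x_{-k}$ shows that $\mathbb E[\xi_kx_l]$ equals $\bar D_k$ if $k=l$, and zero otherwise. Hence $\operatorname{Cov}(u^\top x,Z)=Q$.

**Second term.** For $k\ne l$, we have $\mathbb E[\xi_k\xi_l]=-\mathbb E[\xi_kM_l(h_l)]$. Write $h_l=h'+J_{kl}\xi_k$, where $h'$ does not depend on $x_k$. Expanding $M_l$ and $S_l$ at $h'$ and using (5),
$$\big|\mathbb E_k[\xi_kM_l(h_l)]-J_{kl}S_k(h_k)S_l(h')\big|\le\tfrac12L^2J_{kl}^2+\tfrac16L^2(3+L^2)|J_{kl}|^3,$$
$$\big|\mathbb E_kS_l(h_l)-S_l(h')\big|\le\tfrac12L^2J_{kl}^2.$$
Since $|J_{kl}|\le b$, and $S_k(h_k)\le1$ does not depend on $x_k$, it follows that
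$$\mathbb E[\xi_k\xi_l]=-J_{kl}\,\mathbb E[S_k(h_k)S_l(h_l)]+e_{kl},\qquad |e_{kl}|\le CL^2J_{kl}^2.$$
Summing over $k$ and $l$,
$$\operatorname{Var}Z=w^\top\bar Dw-\mathbb E[a^\top Ja]+\sum_{k\ne l}w_kw_le_{kl}.$$
The last sum is at most $CL^2\rho^2$ in absolute value, because $\sum_{k,l}|w_kw_l|J_{kl}^2\le\sum_kw_k^2\rho_k^2$. By (10), replacing $a$ by its mean changes the middle term by at most $bK\Gamma^2L^2\rho^2$. Finally,
$$w^\top\bar Dw-(\bar Dw)^\top J\bar Dw=(\bar Dw)^\top u=Q.$$
Thus $|\operatorname{Var}Z-Q|\le CL^2\rho^2$.

**Third term.** We have $\nabla F=J(a-\mathbb Ea)$ and $|\partial_i^2F|\le L\sum_k|w_k|J_{ki}^2$. By Cauchy–Schwarz,
$$\sum_i\|\partial_i^2F\|_\infty^2\le L^2\sum_i\rho_i^2\sum_kw_k^2J_{ki}^2\le\Gamma^2L^2\rho^4.$$
Assumption 3, together with (10) and $\rho\le b$, gives $\operatorname{Var}F\le CL^2\rho^2$.

Substituting into (9) yields $|u^\top(\Sigma-R(\bar D))u|\le CL^2\rho^2$. The matrix is symmetric and $u$ was arbitrary. ∎

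### A.6 Proof of Theorem 1

Expanding $S_i$ at $\bar h_i$, and using its Lipschitz bound, gives
$$|\bar D_i-S_i(\bar h_i)|\le\tfrac12KL^2\rho_i^2,\qquad |S_i(\bar h_i)-D_i|\le L|(J\Delta)_i|.\tag{11}$$
By Proposition 3, $|(J\Delta)_i|\le\rho\|\Delta\|\le CL\rho^2\varepsilon$. Hence $\|\bar D-D\|\le CL^2\rho^2(1+\varepsilon)$. By (4),
$$\|R(\bar D)-\Sigma_{\rm LR}\|\le\Gamma^2\|\bar D-D\|.$$
Adding the bound of Proposition 4 proves the first claim.

For the second claim, (11) and $\|J\Delta\|\le b\|\Delta\|$ give $\|\bar D-D\|_F\le CL^2\rho\varepsilon\le CL^2\rho^2\sqrt d$. Apply (4) in Frobenius norm, and use $\|\Sigma-R(\bar D)\|_F\le\sqrt d\,\|\Sigma-R(\bar D)\|$.

Under the row-sum condition, (8) gives $\|\Delta\|_\infty\le(1-\gamma)\|\Delta\|_\infty+\|r\|_\infty$. By (7), $\|J\Delta\|_\infty\le CL\rho^2$. Using this bound in (11) removes the factor $1+\varepsilon$. ∎

### A.7 Proof of Theorem 2

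In this proof, constants may depend on $\mu$, and $\rho_0$ is taken small enough. Since $\mu$ is not Gaussian, there is an $h_*$ with $\kappa:=\Lambda'''(h_*)\ne0$. Replacing $x$ by $-x$ if necessary, assume $\kappa>0$. Put $s=S(h_*)>0$.

Given $J$, let $m=M(h_*)\mathbf 1$ and choose $t=h_*\mathbf 1-Jm$. Then $m$ solves (3), $D=sI$, and
$$\pi_t(dx)\propto\exp\big(\tfrac12(x-m)^\top J(x-m)\big)\,q(dx).$$

**Step 1: one pair.** Take $d=2$ and $J_{12}=\rho$. Under $q$, the variables $y_i=x_i-m_i$ are independent, centered and sub-Gaussian, with variance $s$ and third moment $\kappa$. Expanding $e^{\rho y_1y_2}$ gives a normalizing constant $1+O(\rho^2)$, and
$$\mathbb E_{\pi_t}y_i=\tfrac12\kappa s\rho^2+O(\rho^3),\qquad \Sigma_{12}=s^2\rho+\tfrac12\kappa^2\rho^2+O(\rho^3).$$
On the other hand, $(\Sigma_{\rm LR})_{12}=s^2\rho/(1-s^2\rho^2)=s^2\rho+O(\rho^3)$. Hence
$$\|\Sigma-\Sigma_{\rm LR}\|\ge\kappa^2\rho^2/4.\tag{12}$$

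**Step 2: the mean.** Take $\lfloor\varepsilon^2/(2\rho^2)\rfloor$ independent copies of this pair. The constraints on $J$ and $d$ hold, and each coordinate of $\Delta$ is at least $\kappa s\rho^2/4$. Thus $\|\Delta\|\ge c\rho\varepsilon$.

**Step 3: a hub that collects the errors.** Let $c_0>0$ be a small constant, chosen below. Put
$$\varepsilon'=\min\{\varepsilon,c_0/\rho^2\},\qquad n=\lfloor(\varepsilon'/\rho)^2\rfloor.$$
For $\rho_0^3\le c_0$, we have $n\ge1$ and $\varepsilon'/2\le\rho\sqrt n\le\varepsilon'$.

Take $n$ disjoint pairs, each with coupling $\rho/2$. Add a site $0$, coupled with weight $\rho/(2\sqrt n)$ to one member of every pair. The matching and the star each have operator norm $\rho/2$, so $\|J\|\le\rho$. Every row norm lies in $[\rho/2,\rho]$. Also $\|J\|_F^2=(n+1)\rho^2/2\le\varepsilon'^2$, and $d=2n+1\le3\varepsilon^2/\rho^2$.

Proposition 3 and Theorem 1 give
$$|\bar h_i-h_*|\le\rho\|\Delta\|\le Cc_0,\qquad \|\Sigma-\Sigma_{\rm LR}\|\le C(\rho^2+c_0),$$
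with $C$ independent of $c_0$. Moreover, $\Sigma_{\rm LR}\succeq(s^{-1}+\rho)^{-1}I\succeq(s/2)I$. We can therefore fix $c_0$, and then $\rho_0$, so that $\Sigma\succeq(s/4)I$ and $\Lambda'''\ge\kappa/2$ between $h_*$ and each $\bar h_i$. In particular, $\operatorname{Var}h_i\ge s\rho^2/16$.

Assumption 3 applied to $(h_i-\bar h_i)^2$, together with (6), gives $\mathbb E(h_i-\bar h_i)^4\le C\rho^4$. Taylor's theorem now shows that, for every $i$,
$$r_i\ge\tfrac12\Lambda'''(\bar h_i)\operatorname{Var}h_i-C\,\mathbb E|h_i-\bar h_i|^3\ge\frac{\kappa s}{64}\rho^2-C\rho^3\ge c_1\rho^2.$$

The matrix $\tilde DJ$ in (8) has nonnegative entries and norm less than $1$. Hence $\Delta=\sum_{k\ge0}(\tilde DJ)^kr\ge r$ entrywise. At the hub,
$$\bar h_0-h_*=(J\Delta)_0\ge n\cdot\frac{\rho}{2\sqrt n}\cdot c_1\rho^2\ge\frac{c_1}{4}\rho^2\varepsilon'.$$
Using $S'\ge\kappa/2$ on $[h_*,\bar h_0]$ and the first bound in (11),
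$$\bar D_0-D_0\ge\frac{\kappa c_1}{8}\rho^2\varepsilon'-C\rho^2.$$
The inverses of $G(\bar D)$ and $G(D)$ have norm at most $2$. So (4) gives $\|R(\bar D)-\Sigma_{\rm LR}\|\ge\|\bar D-D\|/4$. By Proposition 4, there are constants $C_2\ge c_2>0$ such that
$$\|\Sigma-\Sigma_{\rm LR}\|\ge\rho^2(c_2\varepsilon'-C_2).\tag{13}$$

**Step 4: conclusion.** Shrink $\rho_0$ so that $c_0/\rho_0^2\ge2C_2/c_2$. If $\varepsilon\ge2C_2/c_2$, then also $\varepsilon'\ge2C_2/c_2$, and (13) gives an error of at least $\frac{c_2}{2}\min\{\rho^2\varepsilon,c_0\}$. Otherwise $\varepsilon$ is bounded by a constant, and the model of Step 1 satisfies (12). In both cases the error is at least $c\min\{1,\rho^2(1+\varepsilon)\}$. ∎

### A.8 Proofs of Corollaries 1 and 2

Dots denote derivatives in $\nu$ along $t+\nu u$. Write $R=R(D)$ and $G=G(D)$. By Proposition 1 and (4),
$$\dot m=Ru,\quad \dot\eta=Gu,\quad \dot D=\operatorname{diag}\big(\Lambda_i'''(\eta_i)\dot\eta_i\big),\quad \dot R=G^\top\dot DG,\quad \dot G=J\dot R.$$
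Since $Gu=u+JRu$,
$$\|\ddot m\|\le\|\dot R\|\le\Gamma^2L\|Gu\|_\infty\le\Gamma^2L\big(\|u\|_\infty+\rho/\gamma\big)\le CL.\tag{14}$$
Next, $\ddot D_i=\Lambda_i''''(\eta_i)\dot\eta_i^2+\Lambda_i'''(\eta_i)(J\ddot m)_i$, so $\|\ddot D\|\le CL^2$. Differentiating $\dot R=G^\top\dot DG$ then gives $\|\dddot m\|\le CL^2$.

By Taylor's theorem, the exact forward and symmetric differences are within $CL\nu$ and $CL^2\nu^2$ of $\Sigma_{\rm LR}u$. The solver adds at most $2\delta/\nu$ and $\delta/\nu$, respectively. Theorem 1 completes the proof of Corollary 1.

For Corollary 2, let $\psi(\nu)=\log\mathbb E_{\pi_t}e^{\nu u^\top(x-m(t))}$. Proposition 3 holds at every field. Combining it with (14),
$$\psi'(\nu)=u^\top\big(\bar x(t+\nu u)-m(t)\big)=s_u^2\nu+O(\rho\varepsilon)+O\big(\nu^2(\|u\|_\infty+\rho)\big).$$
Since $\rho^2\le\rho\varepsilon\to0$, we get $\psi(\nu)-s_u^2\nu^2/2\to0$ uniformly on bounded sets. As $s_u$ is bounded below, the moment generating function of $u^\top(x-m)/s_u$ converges to that of $N(0,1)$. ∎

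### A.9 Proof of Theorem 3

Adding a linear term to $V$ preserves Assumption 4, so take $t=0$. Fix a unit vector $u$. Consider the Langevin diffusion $dX_s=-\nabla V(X_s)\,ds+\sqrt2\,dW_s$, and set
$$\varphi_T(x)=\mathbb E[u^\top X_T\mid X_0=x].$$

**Step 1: derivatives of $\varphi_T$.** The noise is additive and $V\in C^3$, so the flow is $C^2$ in its starting point for each Brownian path. Fix a path. For $r\in[0,T]$, let $w_r$ and $N_r$ be the gradient and Hessian of $u^\top X_T$ as a function of $X_{T-r}$. With $H=\nabla^2V(X_{T-r})$, the chain rule gives
$$\frac{dw}{dr}=-Hw,\qquad \frac{dN}{dr}=-HN-NH-\nabla^3V(X_{T-r})[w],\qquad w_0=u,\quad N_0=0.$$
Since $H\succeq I$, we have $\|w_r\|\le e^{-r}$, and $\langle A,HA+AH\rangle\ge2\|A\|_F^2$ for every symmetric matrix $A$. Grönwall's inequality gives
$$\|N_r\|_F\le a_1(r):=L_V(e^{-r}-e^{-2r}).$$

Split $N=N^{\rm d}+N^{\rm o}$ into its diagonal and off-diagonal parts, and let $B=\operatorname{off}(H)$. The off-diagonal part of $HN^{\rm d}+N^{\rm d}H$ is $BN^{\rm d}+N^{\rm d}B$, whose Frobenius norm is at most $2\rho\|N\|_F$. Taking the inner product of the equation for $N$ with $N^{\rm o}$,
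$$\frac12\frac{d}{dr}\|N^{\rm o}\|_F^2\le-2\|N^{\rm o}\|_F^2+\big(2\rho\,a_1(r)+\tau e^{-r}\big)\|N^{\rm o}\|_F.$$
Hence
$$\|N_T^{\rm o}\|_F\le a_2(T):=\int_0^Te^{-2(T-r)}\big(2\rho\,a_1(r)+\tau e^{-r}\big)\,dr.$$
These bounds are deterministic, so we may differentiate under the expectation. At every $x$,
$$\|\nabla\varphi_T\|\le e^{-T},\qquad \|\operatorname{off}(\nabla^2\varphi_T)\|_F\le\min\{a_1(T),a_2(T)\}.\tag{15}$$
Direct integration gives $\int_0^\infty a_1=L_V/2$ and $\int_0^\infty a_2=(\rho L_V+\tau)/2$.

**Step 2: the mean.** The MFVI factors satisfy $V_i'(x_i)=\mathbb E_q[\partial_iV\mid x_i]$ and $V_i''\ge1$. Kolmogorov's equation reads
$$\partial_T\varphi_T=\sum_i\big(\partial_i^2\varphi_T-\partial_iV\,\partial_i\varphi_T\big),$$
and its right side grows at most linearly in $x$. Integrating by parts under $q$,
$$\frac{d}{dT}\mathbb E_q\varphi_T=\sum_i\mathbb E_q\big[(V_i'-\partial_iV)\,\partial_i\varphi_T\big]=-\sum_i\mathbb E_q\operatorname{Cov}_q(\partial_iV,\partial_i\varphi_T\mid x_i).$$

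Given $x_i$, the other coordinates satisfy the Poincaré inequality with constant $1$. Only off-diagonal second derivatives enter that inequality. By Cauchy–Schwarz and (15),
$$\Big|\frac{d}{dT}\mathbb E_q\varphi_T\Big|\le\big(\mathbb E_q\|\operatorname{off}(\nabla^2V)\|_F^2\big)^{1/2}\big(\mathbb E_q\|\operatorname{off}(\nabla^2\varphi_T)\|_F^2\big)^{1/2}\le\varepsilon\min\{a_1(T),a_2(T)\}.$$

At $T=0$, we have $\mathbb E_q\varphi_0=u^\top m$. As $T\to\infty$, we have $\mathbb E_q\varphi_T\to u^\top\bar x$, because $\mathbb E_\pi\varphi_T=u^\top\bar x$ and $\varphi_T$ is $e^{-T}$-Lipschitz. Integrating in $T$ gives $|u^\top(\bar x-m)|\le\zeta$, which proves the first claim.

**Step 3: the symmetric difference.** Let $v$ be a unit vector. Let $y$ and $z$ be $u^\top x$ and $v^\top x$, centered under $\pi_{\nu u}$. Then
$$\frac{d^3}{d\nu^3}v^\top\bar x(\nu u)=\mathbb E[y^3z]-3\,\mathbb E[y^2]\,\mathbb E[yz].$$
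The Poincaré inequality gives $\mathbb Ey^2\le1$ and $\mathbb Ey^4\le5$, and the same bounds for $z$. By Hölder's inequality, the third derivative of $\bar x(\nu u)$ has norm at most $8$. Its first derivative at $\nu=0$ is $\Sigma u$, so
$$\Big\|\frac{\bar x(\nu u)-\bar x(-\nu u)}{2\nu}-\Sigma u\Big\|\le\frac43\nu^2.$$
The first claim, applied at the fields $\pm\nu u$, gives $\|\tilde m_{\pm\nu}-\bar x(\pm\nu u)\|\le\zeta+\delta$. This adds at most $(\zeta+\delta)/\nu$ to the error. ∎
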